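# How Many Samples Is a Network Worth? The Exchange Rate between Clients and Local Samples in Federated Model Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated model is usually certified by asking each client to estimate its own performance and aggregating the answers. We determine how far more clients can make up for local datasets that are too small for this. Consider any bounded performance score of a client's distribution. Suppose that some protocol, given the raw data of $K$ clients with $n$ samples each, certifies the average or the CDF of the score to a fixed accuracy for every meta-distribution, with or without an $f$-divergence shift. We prove that a single client can then estimate its own score from

$$
n\cdot\min\{n,\log (nK)\}\cdot\max_{j\ge2}\ \min\{K,\,n^{j-2}\}^{1/j}
$$

samples, up to a power of $\log n$. For certificates of the average, this is tight up to a power of $\log n$. Thus a network of $K\le n$ clients is worth up to $nK^{1/3}$ local samples. Beyond that point its worth follows a staircase, with polynomially long ranges of $K$ in which additional clients add nothing. The main tool is a dimension-free bound on the Hessian of a bounded Poisson transform. For scores that are stable in total variation, we show that the gain is at most logarithmic in $nK$.

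## 1. Introduction

A server that evaluates a model on a federated network has two resources: the number $K$ of clients it can reach, and the number $n$ of samples each of them holds. It can often recruit more clients, but it can rarely enlarge their datasets. This paper asks how much the first resource can substitute for the second.

Let the clients' distributions $P_1,\dots,P_K$ be independent draws from a meta-distribution $\mu$, and let $\Phi(P)\in[0,1]$ be the performance of the model under $P$. Najafi, Mahdizadeh Sani and Farnia (2025) certify the average and the CDF of the risk, both under $\mu$ and under shifts of $\mu$. In their scheme each client reports an estimate of its own risk, and the server aggregates the reports with a robust Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. They ask how large $K$ and the local sample sizes must be for evaluation to be reliable, and they give sufficient conditions.

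Such a scheme needs clients that can estimate their own scores. This is cheap for the risk of a fixed model. It can be expensive for the calibration error, the risk after personalization, or the distance to the training distribution. Local estimation is also not always necessary. When each client holds $n$ flips of a coin, the law of the biases can be recovered to accuracy $(n\log K)^{-1/2}$ over a wide range of parameters, although an individual bias is known only to accuracy $n^{-1/2}$ (Vinayak et al., 2019). There the network multiplies the local sample size by $\log K$. For a general score, the only immediate upper bound on this factor is $K$. Appendix A reviews related work.

**Our Contribution:** We find the largest possible factor, up to powers of $\log n$, for all $K$ and $n$ (Theorem 4.1). It is $K^{1/3}$ for $K\le n$. It stays at $n^{1/3}$ until $K=n^{4/3}$, grows as $K^{1/4}$ until $K=n^2$, and continues in this way. Once $K$ is quasi-polynomial in $n$, it is $n\min\{n,\log K\}$. We know of no earlier result that determines this dependence on $K$, or that exhibits a polynomial gain from polynomially many unrestricted clients.

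Section 3 reduces average and CDF certificates to one testing problem. Section 4 states the main theorem and converts any protocol for that problem into a local estimator. Section 5 constructs scores that attain the bound. Section 6 shows that a polynomial gain from polynomially many clients requires instability in total variation. Section 7 discusses consequences and limits. All proofs are in the appendices.

## 2. Notations and Preliminaries

Let $\mathcal Z$ be a finite sample space and $\mathcal M$ the set of distributions on it. No bound depends on $|\mathcal Z|$. A *score* is a Borel function $\Phi:\mathcal M\to[0,1]$, and a *meta-distribution* is a probability measure on $\mathcal M$. For convex $f$ with $f(1)=0$ and $f(x)/x\to\infty$, let

$$\mathcal G_\varepsilon(\mu)=\{\mu'\ll\mu:\ \mathbb E_\mu f(d\mu'/d\mu)\le\varepsilon\}.$$

This includes the KL and $\chi^2$ balls.

The *local sample complexity* $m(\Phi,\delta)$ is the least number of i.i.d. samples from which some estimator is within $\delta$ of $\Phi(P)$ with probability at least $3/4$, for every $P\in\mathcal M$. Estimators and tests may be randomized.

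For $\lambda\in\mathbb R_{\ge0}^{\mathcal Z}$, let $|\lambda|=\sum_x\lambda_x$, and let $\mathrm{Poi}(\lambda)$ be a vector of independent Poisson variables with means $\lambda_x$. The histogram of $\mathrm{Poi}(m)$ samples from $P$ has law $\mathrm{Poi}(mP)$. Logarithms are natural. For $K\ge1$ and $n\ge3$, set

$$
L=\min\{n,\log(nK)\},\qquad \Gamma=\max_{j\in\{2,3,\dots\}}\min\{K,n^{j-2}\}^{1/j}.
$$

Note that $1\le\Gamma\le n$. The positive constants $c,C$ may change from line to line. They are universal in Section 5 and Appendices B and D. Elsewhere they may depend on the parameters $\delta,\alpha$ defined next.

## 3. Problem Definition

**Data Generation:** We draw $P_1,\dots,P_K$ independently from an arbitrary unknown $\mu$. Client $k$ holds a dataset with law $P_k^{\otimes n}$.

**Server-Client Query Policy:** The server may read all $K$ datasets and use unlimited computation. Our upper bounds therefore also cover protocols with privacy or communication constraints.

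**Our Problem Setup:** We use a weak form of certification: telling a network of almost all good clients from a network of almost all bad ones.

**Definition 3.1.** Let $\delta\in(0,1)$ and $\alpha\in(0,1/4)$. A score $\Phi$ is *$(K,n,\delta,\alpha)$-auditable* if for every $t\ge0$ there is a test on the $K$ datasets that, with probability at least $3/4$,

- outputs $0$ whenever $\mu(\Phi\le t)\ge1-\alpha$, and
- outputs $1$ whenever $\mu(\Phi\ge t+\delta)\ge1-\alpha$.

Each of the usual accurate certificates gives such a test.

**Lemma 3.2.** *Let $J(t)$ be either $\mu(\Phi\ge t)$ or $\sup_{\mu'\in\mathcal G_\varepsilon(\mu)}\mu'(\Phi\ge t)$. Suppose a protocol does one of the following with probability at least $3/4$, for every $\mu$:*

1. *It estimates $\mathbb E_\mu\Phi$ within $\delta/8$.*
2. *It estimates $\sup_{\mu'\in\mathcal G_\varepsilon(\mu)}\mathbb E_{\mu'}\Phi$ within $\delta/8$.*
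3. *It outputs $\widehat J$ with $J(t+\delta/4)-\frac14\le\widehat J(t)\le J(t-\delta/4)+\frac14$ for all $t$.*

*Then $\Phi$ is $(K,n,\delta,\alpha)$-auditable for some $\alpha>0$ depending only on $\delta,f,\varepsilon$. In the first case any $\alpha\le\delta/4$ works.*

The quantity we study is the local sample complexity of the hardest score that the network can audit:

$$
m^*(K,n)=\sup\{m(\Phi,\delta):\ \mathcal Z\text{ finite},\ \Phi\text{ is }(K,n,\delta,\alpha)\text{-auditable}\}.
$$

We call $m^*(K,n)/n$ the *exchange rate*. Taking $\mu$ to be a point mass shows that it is $O(K)$.

## 4. The Exchange Rate for Arbitrary Scores

**Theorem 4.1 (Main theorem).** *There are universal constants $\delta_0,A_0>0$ such that, for $\delta\le\delta_0$, $\alpha\le\delta/32$, and all $K\ge1$ and $n\ge3$,*

$$
c\,(\log n)^{-A_0}\,nL\Gamma\ \le\ m^*(K,n)\ \le\ C\,(\log n)^{14}\,nL\Gamma .
$$

Up to powers of $\log n$, this reads as follows.

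| Number of clients | $m^*(K,n)$ |
|---|---|
| $1\le K\le n$ | $nK^{1/3}$ |
| $n\le K\le n^{4/3}$ | $n^{4/3}$ |
| $n^{4/3}\le K\le n^{2}$ | $nK^{1/4}$ |
| $n^{2}\le K\le n^{5/2}$ | $n^{3/2}$ |
| $n^{5/2}\le K\le n^{3}$ | $nK^{1/5}$ |
| $\vdots$ | $\vdots$ |
| $\log K\ge\log^2n$ | $n^2\min\{n,\log K\}$ |

The upper bound follows from a more precise statement, valid for all $\delta$ and $\alpha$.

**Theorem 4.2.** *If $\Phi$ is $(K,n,\delta,\alpha)$-auditable, then*

$$m(\Phi,\delta)\le C\min\{nL^8\Gamma,\ n^2L\}.$$

The proof is in Appendix C. Convex duality turns an audit into a statistic of one dataset whose mean separates good clients from bad ones and whose variance is at most $K$. A few clients may be arbitrary, so the mean must be bounded for *every* distribution.

Decompose the variance by order of interaction between samples. With $R$ times as many samples, the part of order $j$ shrinks by $R^{j}$. In Appendix B we show that boundedness of the mean makes the parts of order one and two polylogarithmic. It also limits the part of order $j$ to about $n^{j-2}$. Hence it suffices that $R^j\gtrsim\min\{K,n^{j-2}\}$ for every $j$. The cube root appears because three is the first order at which the variance can be polynomially large.

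## 5. Scores That Only a Network Can Evaluate

**Theorem 5.1.** *There are universal constants $\delta_0,A_0,c>0$ with the following property. For all $K\ge1$ and $n\ge3$, there are a finite set $\mathcal Z$, a score $\Phi$, and a function $g:\mathcal Z^n\to\mathbb R$ such that*

$$
\mathbb E_{P^{\otimes n}}\,g=\Phi(P)\quad\text{and}\quad\mathbb E_{P^{\otimes n}}\,g^2\le K\qquad\text{for all }P\in\mathcal M,
$$

*while $m(\Phi,\delta_0)\ge c(\log n)^{-A_0}nL\Gamma$.*

Averaging $g$ over $4K/\delta^2$ clients estimates $\mathbb E_\mu\Phi$ within $\delta$, with probability at least $3/4$, for every $\mu$. For example, $O(n)$ clients with $n$ samples each can certify the average of a score that a single client needs about $n^{4/3}$ samples to estimate.

The proof is in Appendix D. The score is built from two factors. One is a random $j$-linear form of $P$, which is hard to estimate but has an unbiased estimator. The other is the acceptance probability of a cheap collision test, which suppresses the distributions on which the form is large.

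## 6. Scores That Are Stable in Total Variation

The scores of Section 5 can change abruptly when a small amount of mass moves. Any infimum or supremum of expectations of $[0,1]$-valued losses, by contrast, is $1$-Lipschitz in total variation (TV). For such scores the exchange rate is much smaller.

**Theorem 6.1.** *Let $\eta\in(0,1]$, and suppose $|\Phi(P)-\Phi(Q)|\le\delta$ whenever $\mathrm{TV}(P,Q)\le\eta$. If $\Phi$ is $(K,n,\delta,\alpha)$-auditable, then*

$$m(\Phi,2\delta)\le C\,nL/\eta .$$

*Conversely, for small $\delta$, $\alpha\le\delta/4$ and $K,n\ge C$, some auditable $1$-Lipschitz score has $m(\Phi,2\delta)\ge c\,n\min\{n,\log K\}/\log n$.*

Single-sample lower bounds therefore transfer to networks. Here is an example.

**Corollary 6.2.** *Let $\mathcal H$ be a class of binary classifiers with VC dimension $d\ge2$. Let $\Phi(P)=\min_{h\in\mathcal H}P(h(X)\ne Y)$ be the risk after ideal personalization. If $\Phi$ is $(K,n,\delta,\alpha)$-auditable and $\delta$ is small enough, then $n\min\{n,\log(nK)\}\ge c\,d/\log d$.*

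Both proofs are in Appendix E.

## 7. Scalar Queries, CDF Certificates, and Computational Efficiency

**Remark 7.1 (The price of scalar queries).** Suppose each client has $O(m(\Phi,\delta)\log(2/\delta))$ samples and reports one estimate of its own score. Let $\widehat J(t)$ be the fraction of reports that are at least $t$. With $O(\delta^{-2}\log(2/\delta))$ clients, with probability at least $1-\delta$,

$$
\mu(\Phi\ge t+\delta)-2\delta\le\widehat J(t)\le\mu(\Phi\ge t-\delta)+2\delta\quad\text{for all }t. \tag{1}
$$

Tail bounds over $\mathcal G_\varepsilon(\mu)$ then follow by data processing, as in Cauchois et al. (2024). Theorem 4.1 thus gives the worst-case cost, in local samples, of the architecture of Najafi et al. (2025) relative to a server that sees all data.

**Remark 7.2 (Tightness for the CDF).** For each $\delta$ there is an integer $k$ such that, for the score of Theorem 5.1, a band (1) can be obtained from $CK^k$ clients with $kn$ samples each. The rate in Theorem 4.1 is therefore also tight for CDF certificates when $\log K\ge\log^2n$. For polynomial $K$, this gives a polynomial gain for the CDF, but it does not determine the exponent.

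**Remark 7.3 (Computation and scope).** The accuracy is fixed throughout, and we do not optimize the dependence on $\delta$ and $\alpha$. The local estimators come from a minimax theorem and need not be efficient. The extremal scores come from a random construction. We do not treat Wasserstein shifts of $\mu$, although $\Phi$ may itself be a Wasserstein adversarial risk.

Remarks 7.1 and 7.2 are proved in Appendix F.

## 8. Conclusion

We determined, up to logarithms, how many local samples a network can replace in distribution-free evaluation. The answer is a staircase that starts with a cube root, and it falls to a logarithm for stable scores. It remains open whether a naturally occurring score attains the cube root, and what the exact exponent is for CDF certificates with polynomially many clients.

## References

- S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. *SIAM J. Comput.*, 2018.
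- A. Ambainis. Quantum walk algorithm for element distinctness. *SIAM J. Comput.*, 2007.
- R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 2001.
- M. Cauchois, S. Gupta, A. Ali and J. Duchi. Robust validation: confident predictions even when distributions shift. *JASA*, 2024.
- A. Chailloux. A note on the quantum query complexity of permutation symmetric functions. *ITCS*, 2019.
- D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.
- Y. Hao and A. Orlitsky. Data amplification: instance-optimal property estimation. *ICML*, 2020.
- Y. Huang, L. Li, Z. Ye and S. Zheng. Optimal separations between randomized and quantum query complexity under permutation symmetry. arXiv:2611.08919, 2026.
- S. Jeffery, F. Magniez and R. de Wolf. Optimal parallel quantum query algorithms. *Algorithmica*, 2017.
- G. Last and M. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields*, 2011.
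- J. Lee and E. H. Kennedy. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135, 2026.
- F. Magniez, A. Nayak, J. Roland and M. Santha. Search via quantum walk. *SIAM J. Comput.*, 2011.
- A. Najafi, S. Mahdizadeh Sani and F. Farnia. Certifiably robust model evaluation in federated learning under meta-distributional shifts. *ICML*, 2025. arXiv:2410.20250.
- A. Perry, A. Wein and A. Bandeira. Statistical limits of spiked tensor models. *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.
- Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
- K. Tian, W. Kong and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.
- G. Valiant and P. Valiant. The power of linear estimators. *FOCS*, 2011.
- R. K. Vinayak, W. Kong, G. Valiant and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
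- Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
- M. Zhandry. How to construct quantum random functions. *FOCS*, 2012.

## Appendix A. Complementary Review of Previous Works

### A.1 Populations of parameters and functional estimation

The closest statistical results concern binomial mixtures (Tian et al., 2017; Vinayak et al., 2019; Lee and Kennedy, 2026). They fix a one-dimensional parameter and find the best accuracy as a function of $K$ and $n$. We fix the accuracy and allow any score on any finite domain. Neither kind of result implies the other.

Lemma C.2 adapts the dual form of Le Cam's method (Polyanskiy and Wu, 2019), which builds on Donoho and Liu (1991). The moment matching in Appendix E is the technique behind lower bounds for support size (Wu and Yang, 2019). We apply it to random reweightings of an arbitrary distribution. Logarithmic gains over plug-in estimators are known for additive functionals of a single distribution (Valiant and Valiant, 2011; Hao and Orlitsky, 2020).

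### A.2 Polynomials and query complexity

Chailloux (2019) used Zhandry's small-range technique to simulate $q$-query quantum algorithms for symmetric functions with $O(q^3)$ classical queries. Huang et al. (2026) improved this to $O(q^2)$. Our bound $n^2L$ refines the small-range argument (Zhandry, 2012) so that it depends on $K$. At $L=n$ it is essentially Chailloux's bound. The bound $nL^8\Gamma$, which gives the staircase, uses a different argument.

Appendix D uses the second-moment method for spiked tensors (Perry et al., 2020). The threshold $M^{1-1/j}$ for sampling a $j$-linear form appears in Aaronson and Ambainis (2018). For very large $K$ we apply Ambainis's quantum walk to blocks of samples, which gives the trade-off known for parallel element distinctness (Jeffery et al., 2017). The quantum algorithm serves only to construct a polynomial, and all our protocols are classical.

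## Appendix B. Derivatives of Bounded Poisson Transforms

The *Poisson transform* of a bounded function $G:\mathbb Z_{\ge0}^{\mathcal Z}\to\mathbb C$ is the entire function

$$
F(\zeta)=\sum_NG(N)\prod_x\frac{e^{-\zeta_x}\zeta_x^{N_x}}{N_x!}.
$$

For $\lambda\ge0$ it equals $\mathbb E\,G(\mathrm{Poi}(\lambda))$. For a tensor $a$ of order $j$, write

$$\|a\|_\lambda^2=\sum_{x_1,\dots,x_j}\lambda_{x_1}\cdots\lambda_{x_j}|a_{x_1\dots x_j}|^2.$$

For $\zeta\in\mathbb C^{\mathcal Z}$, $\lambda\ge0$, $z\in\mathbb C$ and the coordinate vector $e_x$, we have

$$
|F(\zeta)|\le\|G\|_\infty\exp\Big(\sum_x(|\zeta_x|-\operatorname{Re}\zeta_x)\Big), \tag{2}
$$

$$
\sum_{j\ge0}\frac{\|\nabla^jF(\lambda)\|_\lambda^2}{j!}=\mathbb E\,|G(\mathrm{Poi}(\lambda))|^2, \tag{3}
$$

$$
\|\nabla^jF(\lambda+ze_x)\|_\lambda\le\sqrt{j!}\;e^{2|z|}\,\|G\|_\infty . \tag{4}
$$

Inequality (2) is the triangle inequality. Identity (3) is Parseval's identity for Charlier polynomials (see Last and Penrose, 2011). For (4), apply (3) to $\sum_ke^{-z}z^kG(\cdot+ke_x)/k!$, whose transform is $F(\cdot+ze_x)$.

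**Theorem B.1.** *Let $n_0\ge2$ and $B\ge e$. Let $G$ be real, with $|G|\le B$ and $G(N)=0$ for $|N|>2n_0$. Suppose $|F(\lambda)|\le1$ for all $\lambda\ge0$. Put $\Lambda=\log(n_0B)$, $n_1=4(n_0+\Lambda)$, and*

$$W_j=\max\Big\{1,\ \sup_{\lambda\ge0}\|\nabla^jF(\lambda)\|_\lambda/\sqrt{j!}\Big\}.$$

*Then*

$$
W_1\le C\Lambda^2,\qquad W_2\le C\Lambda^8,\qquad W_{j+1}\le C\Lambda^2\sqrt{n_1}\,W_j .
$$

The main point is the bound on $W_2$. It controls a Hilbert–Schmidt norm with no factor of the dimension and no power of $n_0$. We need two lemmas.

**Lemma B.2.** *Let $V$ be analytic near the disc $|z|\le2$, with values in $\mathbb C^d$, and real on the real axis. Suppose its Euclidean norm is at most $A$ on the disc and at most $a$ on $[0,1]$, where $0<a\le A$. Then for $k=1,2$,*

$$\sup_{[0,1]}\|V^{(k)}\|\le Ca\,(1+\log(A/a))^{2k}.$$

*Proof.* Pairing with a real unit vector reduces to $d=1$. The $i$-th Taylor coefficient is at most $A2^{-i}$ in absolute value. Truncate the series at degree $D=\lceil C(1+\log(A/a))\rceil$. The remainder and its first two derivatives are at most $A\sum_{i>D}i^22^{-i}\le a$ on $[0,1]$. The truncated polynomial is therefore bounded by $2a$ there. Markov's inequality states that $\sup_{[0,1]}|q'|\le2D^2\sup_{[0,1]}|q|$ for polynomials $q$ of degree at most $D$. Apply it once or twice. ∎

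**Lemma B.3.** *Assume the hypotheses of Theorem B.1. Let $\lambda\ge0$ have at most $T\ge1$ nonzero coordinates. Let $A$ be a real symmetric matrix with $\|A\|_{\rm HS}\le1$, whose row $x$ has Euclidean norm at most $\lambda_x$. Then*

$$
\Big|\sum_{x,y}A_{xy}\sqrt{\lambda_x\lambda_y}\,\partial_{xy}F(\lambda)\Big|\le C\log^3(TB).
$$

*Proof.* It suffices to prove the bound with $A$ replaced by $\Sigma$, its positive or negative spectral part. We have $\|\Sigma\|_{\rm HS}\le1$ and $\Sigma_{xx}\le\sqrt{(A^2)_{xx}}\le\lambda_x$. Let $\xi\sim\mathcal N(0,s\Sigma)$, let $\zeta_x=\lambda_x+\sqrt{\lambda_x}\,\xi_x$, and put $U(s)=\mathbb E F(\zeta)$.

Since $G$ has finite support, $F$ is a polynomial times $e^{-\sum_x\zeta_x}$. We may therefore integrate its Taylor series term by term. By Wick's formula, Cauchy–Schwarz and (3), $U(s)=\sum_kc_ks^k$ with

$$
|c_k|\le\frac{\|\nabla^{2k}F(\lambda)\|_\lambda\,\|\Sigma\|_{\rm HS}^k}{2^kk!}\le B,\qquad c_1=\frac12\sum_{x,y}\Sigma_{xy}\sqrt{\lambda_x\lambda_y}\,\partial_{xy}F(\lambda).
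$$

Let $0<s\le s_0:=1/(8\log(4TB^2))$. Let $\mathcal B$ be the box $\{|\xi_x|\le\sqrt{\lambda_x}/2\text{ for all }x\}$. Then

$$\mathbb P(\xi\notin\mathcal B)\le2Te^{-1/(8s)}\le\frac1{2B^2}.$$

If $\xi\in\mathcal B$, then $\zeta\ge0$ and $|F(\zeta)|\le1$. In all cases,

$$|\zeta_x|-\zeta_x\le2\sqrt{\lambda_x}\,\big(|\xi_x|-\sqrt{\lambda_x}\big)_+\le\big(|\xi_x|-\sqrt{\lambda_x}/2\big)_+^2.$$

So (2) gives $|F(\zeta)|\le Be^{d^2}$, where $d=\operatorname{dist}(\xi,\mathcal B)$.

The variable $d$ has median zero and is a $\sqrt s$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $\mathbb P(d>r)\le e^{-r^2/(2s)}\le e^{-4r^2}$, and hence $\mathbb Ee^{2d^2}\le2$. By Cauchy–Schwarz, $|U(s)|\le2$ on $[0,s_0]$. Lemma B.2, applied to $z\mapsto U(s_0z)$, now gives $|c_1|\le C\log^2(B)/s_0$. ∎

*Proof of Theorem B.1.* By (3), $W_j\le B$. If $|\lambda|\ge n_1$, then

$$\mathbb EG(\mathrm{Poi}(\lambda))^2\le B^2\,\mathbb P(\mathrm{Poi}(|\lambda|)\le2n_0)\le B^22^{2n_0}e^{-|\lambda|/2}\le1.$$

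Therefore

$$
\|\nabla^jF(\lambda)\|_\lambda\le\sqrt{j!}\qquad\text{whenever }|\lambda|\ge n_1. \tag{5}
$$

**Part I: the recursion and the gradient.** Let $V(z)=\nabla^jF(\lambda+ze_x)/\sqrt{j!}$, measured in $\|\cdot\|_\lambda$. On $[0,1]$ its norm is at most $W_j$, because $\|\cdot\|_\lambda\le\|\cdot\|_{\lambda+ze_x}$. On the disc it is at most $e^4B$, by (4). Lemma B.2 gives

$$
\|\partial_x\nabla^jF(\lambda)\|_\lambda\le C\Lambda^2\sqrt{j!}\;W_j . \tag{6}
$$

Square, multiply by $\lambda_x$, and sum over $x$. Together with (5), this proves the recursion.

For $j=0$, (6) says $|\partial_xF|\le C\Lambda^2$. Let $u=\|\nabla F(\lambda)\|_\lambda$. Either $u\le C\Lambda^2$, or the numbers $v_x=\partial_xF(\lambda)/u$ satisfy $|v_x|\le1$. In the second case let $V(z)=F\big((\lambda_x(1+zv_x))_x\big)$. Then $|V|\le1$ on $[0,1]$ and $V'(0)=u$. Since $\|v\|_\lambda=1$, (3) bounds the $j$-th Taylor coefficient of $V$ by $B/\sqrt{j!}$. Lemma B.2 again gives $u\le C\Lambda^2$.

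**Part II: the Hessian.** We move $\lambda$ along a martingale until Lemma B.3 applies. Let $W=\sqrt2\,W_2$. Fix $\lambda^0$ with $|\lambda^0|\le n_1$ and $\|\nabla^2F(\lambda^0)\|_{\lambda^0}>0$.

First split each point of $\mathcal Z$ into two copies, divide $\lambda^0$ equally between them, and let $G$ depend on the merged counts. The new transform is $F$ composed with merging, so the hypotheses and $W$ are unchanged. The off-diagonal entries now carry at least half of $\|\nabla^2F(\lambda^0)\|^2_{\lambda^0}$. Hence there is a symmetric matrix $a$ with zero diagonal and $\|a\|_{\lambda^0}=1$ such that

$$
\Psi(\lambda):=\sum_{x,y}\lambda_x\lambda_ya_{xy}\,\partial_{xy}F(\lambda)\quad\text{satisfies}\quad\Psi(\lambda^0)\ge\|\nabla^2F(\lambda^0)\|_{\lambda^0}/\sqrt2 .
$$

Define

$$r_x=\sum_y\lambda_ya_{xy}^2,\qquad u_x=r_x+\frac1{n_1},\qquad Q(\lambda)=\sum_x\lambda_xr_x=\|a\|_\lambda^2.$$

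For every $\lambda\ge0$ we have $|\Psi(\lambda)|\le W\sqrt{Q(\lambda)}$.

*The process.* Let $h\in(0,1/2]$, to be chosen below. Call $x$ *light* if $0<\lambda_x<h\min\{1,u_x\}$. Start at $\lambda^0$. While $Q\le64$ and a light coordinate exists, take the first one and replace $\lambda_x$ by $0$ or $2\lambda_x$ with equal probability.

The process ends after a bounded number of steps, at a point $\lambda^{\rm end}$. Since $a$ has zero diagonal, $\lambda_xu_x$ and $Q$ are affine in each coordinate. They are therefore nonnegative martingales.

*The drift of one step.* Consider a step at $x$. Let $\psi(z)$ be $\Psi$ with coordinate $x$ set to $z$. Let $\lambda'$ be the current point with that coordinate set to $2$, so that $Q(\lambda')\le64+4r_x$. On $[0,1]$ we have $|\psi|\le W\sqrt{Q(\lambda')}$. On $|z|\le2$, inequality (4) at $\lambda'$ gives $|\psi|\le\sqrt2e^8B\sqrt{Q(\lambda')}$. By Lemma B.2, the expected change in $\Psi$ satisfies

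$$
\Big|\frac{\psi(0)+\psi(2\lambda_x)}2-\psi(\lambda_x)\Big|\le C\Lambda^4W\,\lambda_x^2(1+r_x). \tag{7}
$$

*The total drift.* Since $x$ is light and $u_x\ge1/n_1$,

$$
\lambda_x^2(1+r_x)\le\lambda_xu_x\cdot\lambda_x(1+1/u_x)\le\lambda_xu_x\cdot2\min\{h,\,n_1\lambda_x\}.
$$

For each $x$ and each integer $l\ge0$, at most one step at $x$ starts with $\lambda_x\in[2^{-l-1}h,2^{-l}h)$. Take the value of $\lambda_xu_x$ at the start of that step, or zero if the step never occurs. By optional stopping, its expectation is at most the initial value of $\lambda_xu_x$. These initial values sum to at most $2$. Hence

$$
\mathbb E\sum_{\rm steps}\lambda_x^2(1+r_x)\le4h\sum_{l\ge0}\min\{1,n_12^{-l}\}\le Ch\Lambda .
$$

Choose $h=c\Lambda^{-5}$ with $c$ small. Then (7) gives $|\mathbb E\Psi(\lambda^{\rm end})-\Psi(\lambda^0)|\le W/8$.

*The endpoint.* There are three cases for $\lambda=\lambda^{\rm end}$.

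- If $Q>64$, then $|\Psi|\le WQ/8$. Since $\mathbb EQ=1$, this case contributes at most $W/8$ to $\mathbb E|\Psi|$.
- If $Q\le64$ and $|\lambda|\ge n_1$, then $|\Psi|\le8\sqrt2$ by (5).
- Otherwise $Q\le64$, $|\lambda|<n_1$, and no coordinate is light.

In the last case every nonzero $\lambda_x$ is at least $h/n_1$, so there are at most $n_1^2/h$ of them. Let $A_{xy}=(h/8)\sqrt{\lambda_x\lambda_y}\,a_{xy}$. Then $\|A\|_{\rm HS}\le1$, and row $x$ has norm $(h/8)\sqrt{\lambda_xr_x}$. This is at most $\lambda_x$: use $\lambda_xr_x\le64$ if $\lambda_x\ge h$, and $r_x\le\lambda_x/h$ if $0<\lambda_x<h$. Lemma B.3 gives $|\Psi|\le C\Lambda^3/h\le C\Lambda^8$.

Altogether, $\Psi(\lambda^0)\le W/4+C\Lambda^8$. Taking the supremum over $\lambda^0$ and using (5), we get $W/\sqrt2\le W/4+C\Lambda^8$. Since $W$ is finite, $W\le C\Lambda^8$. ∎

## Appendix C. Proofs of the Statements in Sections 3 and 4

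*Proof of Lemma 3.2.* After subtracting a supporting line at $1$, we may assume $f\ge0$. Choose $x_0\ge1$ with $f(x)\ge8(1+\varepsilon)x/\delta$ for $x\ge x_0$. Splitting according to whether $d\mu'/d\mu\le x_0$ gives $\mu'(E)\le x_0\mu(E)+\delta/8$, for every event $E$ and every $\mu'\in\mathcal G_\varepsilon(\mu)$. Take $\alpha=\delta/(8x_0)$, or any $\alpha\le\delta/4$ when there is no shift.

Under the first hypothesis of Definition 3.1, the average in question is at most $t+\delta/4$, and $J(t+\delta/4)\le\delta/4$. Under the second, the average is at least $t+3\delta/4$, and $J(t+3\delta/4)\ge1-\alpha$. The test compares the estimated average with $t+\delta/2$, or compares $\widehat J(t+\delta/2)$ with $1/2$. ∎

**Lemma C.1 (Polarization).** *Let $\Omega$ be finite and $g:\Omega^k\to\mathbb R$ symmetric. If $|\mathbb E_{Q^{\otimes k}}g|\le1$ for every distribution $Q$ on $\Omega$, then $|g|\le(2e)^k$.*

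*Proof.* Let $Q_I$ be the empirical distribution of $(z_i)_{i\in I}$. Inclusion–exclusion gives

$$k!\,g(z_1,\dots,z_k)=\sum_{\emptyset\ne I\subseteq[k]}(-1)^{k-|I|}|I|^k\,\mathbb E_{Q_I^{\otimes k}}g.$$

Finally, $2^kk^k/k!\le(2e)^k$. ∎

**Lemma C.2.** *Let $\Phi$ be $(K,n,\delta,\alpha)$-auditable. Suppose $\mathcal A_0=\{\Phi\le t\}$ and $\mathcal A_1=\{\Phi\ge t+\delta\}$ are nonempty. Put $n_0=\lceil192n/\alpha\rceil$ and $B=\min\{32K/\alpha,(2e)^n\}$. Then there is a function $G$ satisfying the hypotheses of Theorem B.1 such that:*

1. *$\mathbb EG(\mathrm{Poi}(\lambda))^2\le K$ for all $\lambda\ge0$.*
2. *If $n_0\le|\lambda|\le3n_0/2$, then $F(\lambda)\le\alpha/16$ when $\lambda/|\lambda|\in\mathcal A_0$, and $F(\lambda)\ge3\alpha/16$ when $\lambda/|\lambda|\in\mathcal A_1$.*

*Proof.* For $i=0,1$, let $q_i$ range over the closed convex hull of $\{P^{\otimes n}:P\in\mathcal A_i\}$. Let $q_2,q_3,q_4$ range over that of $\{P^{\otimes n}:P\in\mathcal M\}$. Put

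$$
r_0=(1-\alpha)q_0+\tfrac\alpha2(q_2+q_4),\qquad r_1=(1-\alpha)q_1+\tfrac\alpha2(q_3+q_4).
$$

Auditability and continuity give $\mathrm{TV}(r_0^{\otimes K},r_1^{\otimes K})\ge1/2$. The squared Hellinger distance dominates $\mathrm{TV}^2$ and is subadditive over products. So, with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$,

$$
\frac1{4K}\le\sum(\sqrt{r_0}-\sqrt{r_1})^2\le\frac1{2\alpha}\sum\frac{(r_0-r_1)^2}{q_4}.
$$

It follows that

$$
\inf_{g:\mathcal Z^n\to\mathbb R}\Big\{\langle g,r_0-r_1\rangle+\frac\alpha{8K}\langle g^2,q_4\rangle\Big\}=-\frac{2K}\alpha\sum\frac{(r_0-r_1)^2}{q_4}\le-1 .
$$

The expression in braces is continuous, convex in $g$, and affine in $(q_0,\dots,q_4)$, which ranges over a compact convex set. By Sion's minimax theorem, a single $g$ makes it at most $-1/2$ for all choices of the $q_i$. Write $p(P)=\mathbb E_{P^{\otimes n}}g$ and $\Delta=\inf_{\mathcal A_1}p-\sup_{\mathcal A_0}p$. Then

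$$
\Delta\ge\frac12+\frac\alpha2\,(\sup p-\inf p)+\frac\alpha{8K}\sup_P\mathbb E_{P^{\otimes n}}g^2 .
$$

Replace $g$ by $\alpha(g-\sup_{\mathcal A_0}p)/(4\Delta)$. Now $p\le0$ on $\mathcal A_0$, $p\ge\alpha/4$ on $\mathcal A_1$, and $|p|\le1/2$. The variance of $g$ is at most $\alpha K$, so $\mathbb Eg^2\le K$.

Clip $g$ at $\pm32K/\alpha$, which changes $p$ by at most $\alpha/32$. Then symmetrize $g$. Neither step increases the second moment, and Lemma C.1 gives $|g|\le B$.

If $n\le|N|\le2n_0$, let $G(N)$ be the average of $g$ over the size-$n$ subsamples of a dataset with histogram $N$. Otherwise let $G(N)=0$. For $\lambda\ne0$,

$$F(\lambda)=p(\lambda/|\lambda|)\;\mathbb P\big(n\le\mathrm{Poi}(|\lambda|)\le2n_0\big).$$

Thus $|F|\le1$, and item 1 follows from Jensen's inequality. In the range of item 2, Chebyshev's inequality shows that the last factor is at least $1-6/n_0\ge1-\alpha/32$. This proves item 2. ∎

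*Proof of Theorem 4.2.* We first reduce to constructing, for each $t$, a local test that separates $\Phi(P)\le t$ from $\Phi(P)\ge t+\delta$ with probability $0.9$ and has the stated *expected* sample size. Markov's inequality converts this to a fixed sample size. Majority votes make the tests at $t=0,\delta,\dots,\lceil1/\delta\rceil\delta$ simultaneously correct with probability $3/4$. The first grid point at which the test answers "$\le t$" is then within $\delta$ of $\Phi(P)$.

If $\mathcal A_0$ or $\mathcal A_1$ is empty, a constant test works. Otherwise take $G$ from Lemma C.2 and put $\lambda=n_0P$. It suffices to estimate $F(\lambda)$ within $\alpha/20$. Note that $\Lambda\le CL$ and $n_1\le Cn$.

**The first bound.** For $R\ge1$, draw $N\sim\mathrm{Poi}(R\lambda)$. Let $G_R(N)$ be the expected value of $G$ after each sample is retained independently with probability $1/R$. The transform of $G_R$ is $F(\cdot/R)$. So $G_R(N)$ is unbiased for $F(\lambda)$, and (3) gives

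$$
\operatorname{Var}G_R(N)=\sum_{j\ge1}R^{-j}\frac{\|\nabla^jF(\lambda)\|_\lambda^2}{j!}\le\sum_{j\ge1}R^{-j}\min\{K,W_j^2\}.
$$

By Theorem B.1, $W_1^2\le CL^4$, and $W_j^2\le(CL^8)^jn^{j-2}$ for $j\ge2$. The variance is therefore at most $\sum_{j\ge1}(CL^8\Gamma/R)^j$. Take $R$ to be a large multiple of $L^8\Gamma$ and apply Chebyshev's inequality. The expected sample size is $Rn_0$.

**The second bound.** For $s>0$, draw $N'\sim\mathrm{Poi}(\lambda/s)$ and put $U(s)=\mathbb EF(sN')\in[-1,1]$. A vector $\mathrm{Poi}(sN')$ is obtained by copying each point of $N'$ an independent $\mathrm{Poi}(s)$ number of times. Sorting the points by their number of copies gives

$$
U(s)=\mathbb E\,G\Big(\sum_{k\ge1}kN^{(k)}\Big),\qquad N^{(k)}\sim\mathrm{Poi}(b_k(s)\lambda),\qquad b_k(s)=\frac{e^{-s}s^{k-1}}{k!}, \tag{8}
$$

where the $N^{(k)}$ are independent.

This formula extends $U$ to an entire function with $U(0)=F(\lambda)$. For complex $|s|\le1$, both $|b_1(s)-1|$ and $\sum_{k\ge2}|b_k(s)|$ are at most $e|s|$. As in (2), it follows that $|U(s)|\le Be^{11n_0|s|}$.

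Let $\sigma=\min\{1/2,\Lambda/n_0\}$. Lemma B.2, applied to $z\mapsto U(\sigma z)$, gives $|U'|\le C\Lambda^2/\sigma\le CnL$ on $[0,\sigma]$. For $s=c/(nL)$ with $c$ small, we have $s\le\sigma$ and $|U(s)-F(\lambda)|\le\alpha/40$. Now average $C$ independent copies of $F(sN')$. Each uses $n_0/s\le Cn^2L$ samples in expectation. ∎

*Proof of Theorem 4.1.* If $\log K\le\log^2n$, then $L\le2\log^2n$, and the first bound of Theorem 4.2 gives the upper bound. Otherwise the choice $j=\max\{2,\lfloor\log n\rfloor\}$ shows that $\Gamma\ge cn$, and the second bound gives it.

For the lower bound let $k=\lceil128/\delta^2\rceil$. Suppose first that $n\ge3k$, and apply Theorem 5.1 with $K$ and $\lfloor n/k\rfloor$. This changes $nL\Gamma$ by a factor depending only on $\delta$. Average $g$ over $k$ disjoint batches of every client's data.

Given $P_1,\dots,P_K$, this average has mean $K^{-1}\sum_i\Phi(P_i)$ and variance at most $1/k$. So it differs from that mean by less than $\delta/4$ with probability at least $7/8$. Under either hypothesis of Definition 3.1, the fraction of exceptional clients is at most $8\alpha\le\delta/4$ with probability at least $7/8$. Comparing the average with $t+\delta/2$ is therefore an audit.

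If $n<3k$, then $nL\Gamma\le C$, so it suffices to show $m^*\ge1$. On $\mathcal Z=\{0,1\}$, let $\Phi(P)=\frac{11}5\delta\,P(1)$. Its range has length greater than $2\delta$, so $m(\Phi,\delta)\ge1$. An audit must separate $P(1)\le u$ from $P(1)\ge u+5/11$, which one client can do with a universal number of samples. For the remaining universally bounded $n$, use instead the score equal to $0$, $\frac{11}{10}\delta$ and $\frac{11}5\delta$ on suitable ranges, as follows.

Choose a nondecreasing score that is $0$ at $P(1)=0$, is $\frac{11}5\delta$ at $P(1)=1$, and increases linearly from $0.6\delta$ to $1.6\delta$ on the open interval. Then any two values differing by at least $\delta$ include an endpoint. So, up to symmetry, an audit separates $P(1)=0$ from $P(1)\ge0.4$. Checking whether three samples of one client contain a $1$ succeeds with probability at least $(1-\alpha)(1-0.6^3)\ge3/4$. This score is auditable for every $n\ge3$ and has $m(\Phi,\delta)\ge1$. ∎

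## Appendix D. Proofs of the Statements in Section 5

*Proof of Theorem 5.1.* The score $1-(1-P(z_0))^n$ is the mean of a $\{0,1\}$-valued statistic of $n$ samples. Comparing $P(z_0)=0$ with $P(z_0)=1/n$ shows that its local sample complexity at accuracy $1/4$ is at least $n/2$. We call it the *basic score*. It settles the case of bounded $n$, so assume $n$ is large.

Let $M$ be large and $3\le j\le2\log M$. Both are chosen in Part V. Let $\mathcal Z=[j]\times[M]\times\{\pm1\}$. For $P\in\mathcal M$, let $\pi$ be its marginal on $[j]\times[M]$. For $l\in[j]$, define $\rho_l,v_l\in\mathbb R^M$ by

$$
\rho_{l,i}=jM\,\pi(l,i),\qquad v_{l,i}=jM\big(P(l,i,+1)-P(l,i,-1)\big).
$$

Thus $|v_{l,i}|\le\rho_{l,i}$. For a sign tensor $S\in\{\pm1\}^{[M]^j}$, put

$$
H(v)=j^{-1/2}M^{-(j+1)/2}\sum_{I\in[M]^j}S_I\,v_I,\qquad v_I=\prod_lv_{l,I_l}.
$$

Let $\gamma=j^{-5}$, and call $P$ *flat* if $jM\|\pi\|_2^2\le1+\gamma$. The entries of $\rho$ have average $1$, so flat distributions satisfy

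$$
\|\rho_l-\mathbf 1\|_2\le j^{-2}\sqrt M,\qquad\|\rho_l\|_1\le2M,\qquad\|v_l\|_2^2\le\|\rho_l\|_2^2\le2M. \tag{9}
$$

**Part I: regular tensors.** For $J\subsetneq[j]$ and $I\in[M]^J$, let $S(I,y)$ be the number obtained by fixing the indices in $J$ to $I$ and contracting the others with vectors $(y_l)_{l\notin J}$. Call $S$ *regular* if:

- (a) $|H(v)|\le2$ for all $v\in[-1,1]^{j\times M}$.
- (b) For every $J\subsetneq[j]$, including $J=\emptyset$, and all unit vectors $(w_l)_{l\in J}$ and $(y_l,y'_l)_{l\notin J}$,

$$
\Big|\sum_{I\in[M]^J}w_I\Big(S(I,y)S(I,y')-\prod_{l\notin J}\langle y_l,y_l'\rangle\Big)\Big|\le Cj^2M .
$$

A uniformly random $S$ is regular with probability $1-o(1)$ as $M\to\infty$. For (a), Hoeffding's inequality gives failure probability at most $2e^{-2jM}$ at each of the $2^{jM}$ vertices, and $H$ is multilinear.

For (b), fix the vectors. The terms in parentheses are independent and centered. They have bounded subexponential norm, since each is a centered product of two subgaussian variables. The weights have Euclidean norm one, so Bernstein's inequality bounds the tail at $u\ge1$ by $2e^{-cu}$. The sum is multilinear in at most $2j$ vectors. Its supremum is therefore at most twice its maximum over $1/(4j)$-nets, which have at most $(1+8j)^{2jM}$ points in their product. A union bound over these points and over $J$ proves the claim.

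Fix a regular $S$. Property (b) with $J=\emptyset$ gives $|H(y)|\le C\sqrt j\prod_l(\|y_l\|_2/\sqrt M)$ for all $y$. If $P$ is flat, then by (9) each $v_l$ is a point of $[-1,1]^M$ plus a vector of norm at most $j^{-2}\sqrt M$. Expanding and using (a),

$$
|H(v)|\le2+C\sqrt j\,\big((1+j^{-2})^j-1\big)\le C_0 \tag{10}
$$

for a universal $C_0\ge1$.

**Part II: an unbiased estimator of $H$.** Use $j$ independent batches of $n'$ samples. Let $\widehat v_l$ be $jM/n'$ times the sum of $\sigma e_i$ over the samples in batch $l$ that have the form $(l,i,\sigma)$. Then $\widehat H=H(\widehat v)$ is unbiased for $H(v)$. Always $|\widehat H|\le(jM)^j$. Moreover,

$$\mathbb E\,\widehat v_l\widehat v_l^{\top}\preceq v_lv_l^\top+(jM/n')\operatorname{diag}(\rho_l).$$

Tensor products preserve this order on positive semidefinite matrices, so

$$
\mathbb E\widehat H^2\le M^{-(j+1)}\sum_{J\subseteq[j]}\Big(\frac{jM}{n'}\Big)^{|J|}\sum_{I\in[M]^J}\rho_I\,S(I,v)^2 ,
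$$

where $S(I,v)=S_I$ for $J=[j]$. Let $P$ be flat and $|J|=k$. By (b) and (9), or by $S_I^2=1$ when $k=j$, the inner sum is at most $(2M)^j(1+Cj^2M^{1-k/2})$. Hence, for flat $P$ and $M\le n'^2$,

$$
\mathbb E\widehat H^2\le(Cj)^{j+2}\max_{0\le k\le j}\Big[\frac{M^{k-1}}{n'^k}+\Big(\frac{\sqrt M}{n'}\Big)^k\Big]\le(Cj)^{2j}\Big(1+\frac{M^{j-1}}{n'^j}\Big). \tag{11}
$$

**Part III: a gate.** A *gate* is a statistic $g_0$ whose mean $\varphi(P)$ has three properties:

- $\varphi(P)\in[0,1]$ for every $P$;
- $\varphi(P)\ge1/2$ if $\pi$ is uniform;
- $\varphi(P)\le\xi:=(jM)^{-2j}$ if $P$ is not flat.

Given a gate, evaluate $g_0$ and $\widehat H$ on disjoint samples and define

$$
g=\frac12+\frac{g_0\widehat H}{2C_0},\qquad\Phi(P)=\mathbb Eg=\frac12+\frac{\varphi(P)H(v)}{2C_0}.
$$

By (10) and the choice of $\xi$, $\Phi$ takes values in $[0,1]$. Also $\mathbb Eg^2\le K$ whenever $\mathbb E(g_0\widehat H)^2\le K$. We construct two gates.

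*The first gate.* Let $N$ be an integer between $\gamma\sqrt{jM}/40$ and $\gamma\sqrt{jM}/20$. Let $X$ count the colliding pairs among $N$ draws from $\pi$, and let $u=\mathbb EX=\binom N2\|\pi\|_2^2$. Separating equal, overlapping and disjoint pairs gives $\mathbb EX^2\le u+(2u)^{3/2}+u^2$. Therefore

$$\frac u{1+3\sqrt u+u}\le\mathbb P(X>0)\le u,$$

and the left side is increasing in $u$.

For uniform $\pi$, $u$ equals a number $u_0\in[c\gamma^2,\gamma^2/800]$. If $P$ is not flat, then $u\ge(1+\gamma)u_0$, which gives $\mathbb P(X>0)\ge(1+\gamma/2)u_0$. The two probabilities differ by at least $c\gamma^3$. By Hoeffding's inequality, $T\le(\log M)^C$ repetitions separate the cases with error at most $\xi/2$. This is a $\{0,1\}$-valued gate on at most $\sqrt M(\log M)^C$ samples.

*The second gate.* We use two known facts, valid for every finite alphabet $\Omega$.

- For any symmetric relation on $\Omega$, a bounded-error quantum algorithm with $O(s^{2/3})$ queries decides whether a string in $\Omega^s$ has two related entries at distinct positions. The constant is universal (Ambainis, 2007; Magniez et al., 2011).
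- The acceptance probability of a $q$-query quantum algorithm is a sum of functions that each depend on at most $2q$ entries (the polynomial method of Beals et al., 2001).

Suppose $N=b\lfloor r^{3/2}\rfloor$ for integers $b\ge1$ and $r\ge2$. Regard each block of $b$ samples as one letter of $\Omega=\mathcal Z^b$. Call two blocks related if their union contains a collision. The first fact, with amplification, decides whether $X>0$ with error at most $\xi/(2T)$. So the first gate can be computed with error at most $\xi/2$ using $q\le r(\log M)^C$ queries to blocks.

By the second fact, the acceptance probability on i.i.d. blocks with law $Q$ equals $\mathbb E_{Q^{\otimes2q}}g_0$ for a symmetric function $g_0$ that does not depend on $Q$. It lies in $[0,1]$ for *every* distribution $Q$ on $\Omega$. By Lemma C.1, $|g_0|\le(2e)^{2q}$. Taking $Q=P^{\otimes b}$ shows that $g_0$ is a gate on $2qb$ samples.

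**Part IV: local estimation is hard.** Put $\beta=1/10$ and $\delta_0=\beta/(9C_0)$. We show that, for either gate, some regular $S$ satisfies

$$
m(\Phi,\delta_0)>m:=\lfloor M^{1-1/j}/4\rfloor. \tag{12}
$$

Draw a sign $\omega$ and an array $v\in\{\pm1\}^{j\times M}$ uniformly. Let $P_v$ choose $(l,i)$ uniformly and attach the label $v_{l,i}$. Given $\omega$ and $v$, draw independent signs $S_I$ with means $\omega\kappa v_I$, where $\kappa=\beta\sqrt j\,M^{-(j-1)/2}$. Conditionally, $H(v)$ has mean $\omega\beta$ and variance at most $1/M$. So with probability $1-o(1)$,

$$
\omega\big(\Phi(P_v)-\tfrac12\big)\ge\frac\beta{8C_0}>\delta_0. \tag{13}
$$

An observer sees $S$ and $m$ samples from $P_v$. Condition on $\omega$ and the samples, which reveal at most $m$ entries of $v$. Let $v,v'$ be independent draws from the conditional law of $v$, and put $o_l=\langle v_l,v_l'\rangle/M$. The $\chi^2$-divergence of the conditional law of $S$ from the uniform law satisfies

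$$
1+\chi^2=\mathbb E\prod_I(1+\kappa^2v_Iv_I')\le\mathbb E\exp\Big(\beta^2jM\prod_lo_l\Big)\le\prod_l\mathbb E\exp\big(\beta^2M|o_l|^j\big).
$$

The last step uses the AM–GM inequality and the independence of the $o_l$.

Write $Mo_l=m_l+Y$, where $0\le m_l\le m$ and $Y$ is a sum of at most $M$ independent signs. Consider the cases $|Y|\le m$ and $|Y|>m$, and use $|o_l|\le1$. This gives

$$M|o_l|^j\le2^{-j}+8|Y|^3/M^2.$$

Since $|Y|\le M$ and $Y/\sqrt M$ is $1$-subgaussian,

$$
\mathbb Ee^{8\beta^2|Y|^3/M^2}\le1+M^{-2}\,\mathbb E\big[|Y|^3e^{0.08Y^2/M}\big]\le1+CM^{-1/2}.
$$

Hence $1+\chi^2\le e^{\beta^2}(1+CM^{-1/2})^j\le1.011$ for large $M$.

For both values of $\omega$, the observation is therefore within $0.06$ in total variation of one fixed law, under which $S$ is uniform and independent of the samples. This has two consequences. No rule recovers $\omega$ with probability above $0.56$. Also, with probability at least $0.9$, $S$ is regular and (13) holds.

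If (12) failed for every regular $S$, the observer could run the estimator for the observed $S$ and recover $\omega$ with probability at least $0.9\cdot\frac34>0.56$. This contradiction proves (12).

**Part V: the parameters.** Let $A$ be a large universal constant.

*Case 1: $L\le\log^{A+1}n$.* Put $\Gamma_j=\min\{K,n^{j-2}\}^{1/j}$ and $j_0=\lfloor\log n\rfloor$. For $j>j_0$ we have $\Gamma_j\le\min\{K^{1/j_0},n\}\le e^4\Gamma_{j_0}$. Also $\Gamma_2\le\Gamma_3$. So some $j\in[3,j_0]$ has $\Gamma_j\ge e^{-4}\Gamma$. If $\Gamma_j<\log^An$, the basic score suffices. Otherwise set

$$
M=\Big\lfloor\big(n\Gamma_j/\log^An\big)^{j/(j-1)}\Big\rfloor,\qquad n'=\Big\lfloor\frac n{2j}\Big\rfloor .
$$

Since $\Gamma_j\le n^{1-2/j}$, we have $n\le M\le n^2/\log^An\le n'^2$. The first gate then uses at most $n/2$ samples. For this gate, $\mathbb E(g_0\widehat H)^2=\varphi(P)\,\mathbb E\widehat H^2$. This is at most $1$ if $P$ is not flat. If $P$ is flat, (11) bounds it by

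$$2(Cj)^{2j}\big(4j\Gamma_j/\log^An\big)^j\le\Gamma_j^j\le K.$$

By (12), $m(\Phi,\delta_0)\ge cn\Gamma/\log^An$, as required.

*Case 2: $L>\log^{A+1}n$.* Here $\log K\ge L/2$. Use the second gate, with $n'=1$ and

$$
j=\lfloor\log n\rfloor,\quad r=\Big\lfloor\frac L{\log^An}\Big\rfloor,\quad b=\Big\lfloor\frac n{r\log^An}\Big\rfloor,\quad N=b\lfloor r^{3/2}\rfloor,\quad M=400j^9N^2 .
$$

Then $b\ge1$ because $L\le n$. Also $N=\gamma\sqrt{jM}/20$ and $cn^2L/\log^{3A}n\le M\le n^4$. For $A$ large, the number of samples used is $2qb+j\le n$, and

$$|g_0\widehat H|\le(2e)^{2q}(jM)^j\le e^{L/4}\le\sqrt K.$$

Since $M^{1/j}\le C$, (12) gives $m(\Phi,\delta_0)\ge cM\ge cn^2L/\log^{3A}n$. As $\Gamma\le n$, the theorem holds with $A_0=3A$. ∎

## Appendix E. Proofs of the Statements in Section 6

We use one known lower bound. Estimating $\mathrm{TV}(P,\mathrm{Unif}[d])$ within a sufficiently small constant requires $\Omega(d/\log d)$ samples (Valiant and Valiant, 2011).

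*Proof of Theorem 6.1.* **Upper bound.** As in the proof of Theorem 4.2, it suffices to separate $\Phi(P)\le t-\delta$ from $\Phi(P)\ge t+2\delta$ for each $t$. We may again assume that Lemma C.2 applies. Take its function $G$, and put

$$\lambda=n_0P,\qquad\theta=\frac{\alpha\eta}{256},\qquad D=\Big\lceil\log_2\frac{512Bn_0}\alpha\Big\rceil,\qquad\tau=\frac D{12},\qquad s_*=\frac{\theta\tau}{7D^2}.$$

Let $x_k=\tau\sin^2(\pi k/2D)$ for $0\le k\le D$. Let $\omega_k=(-1)^k$, halved at $k=0$ and $k=D$. The barycentric interpolation formula at these Chebyshev points states that, for polynomials $q$ of degree at most $D$,

$$
q(s_*)\sum_ka_k=\sum_ka_k\,q(x_k),\qquad a_k=\frac{2s_*\omega_k}{s_*-x_k}.
$$

Here $a_0=1$. Since $x_k\ge\tau k^2/D^2$, we have $\sum_{k\ge1}|a_k|\le\sum_{k\ge1}4s_*/x_k\le\theta$.

Let $\nu_0$ put mass $(a_k)_+$ at each $x_k$. Let $\nu_1$ put mass $(-a_k)_+$ at each $x_k$ and mass $\sum_ka_k$ at $s_*$. These measures have total mass at most $2$, and their moments agree up to degree $D$. The measure $\nu_0$ is a unit mass at $0$ plus mass at most $\theta$. The measure $\nu_1$ is supported on $[s_*,\tau]$.

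Using independent Poisson vectors, define

$$\lambda^{(i)}=\nu_i(\{0\})\,\lambda+\sum_{s>0}s\,\mathrm{Poi}\big(\nu_i(\{s\})\,\lambda/s\big).$$

Then $\mathbb EF(\lambda^{(i)})$ is given by (8) with $b_k(s)$ replaced by $\int b_k\,d\nu_i$. The TV distance between two families of independent Poisson variables is at most the $\ell_1$ distance between their means. Expanding each $b_k$ in powers of $s$, we obtain

$$
\big|\mathbb EF(\lambda^{(0)})-\mathbb EF(\lambda^{(1)})\big|\le2Bn_0\sum_k\Big|\int b_k\,d(\nu_0-\nu_1)\Big|\le8Bn_0\sum_{i>D}\frac{(2\tau)^i}{i!}\le8Bn_02^{-D}\le\frac\alpha{64}.
$$

The vector $\lambda^{(0)}-\lambda$ is nonnegative and has expected mass at most $\theta n_0$. With probability at least $1-\alpha/128$, its mass is at most $\eta n_0/2$. In that case $\lambda^{(0)}/|\lambda^{(0)}|$ is within $\eta$ of $P$, and item 2 of Lemma C.2 applies. Consequently,

- $\mathbb EF(\lambda^{(1)})\le3\alpha/32$ if $\Phi(P)\le t-\delta$, and
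- $\mathbb EF(\lambda^{(1)})\ge5\alpha/32$ if $\Phi(P)\ge t+2\delta$.

One draw of $F(\lambda^{(1)})\in[-1,1]$ needs at most $2n_0/s_*\le CnL/\eta$ samples in expectation. Averaging $C$ draws gives the test.

**Lower bound.** Let $r=\lfloor\frac1{10}\min\{n,\log K\}\rfloor$, $b=\lfloor n/r\rfloor$, and $d=\lfloor c\,br^2\rfloor$ with $c$ small. For large $K$ and $n$, we have $d\ge2b$. Take

$$\Phi(P)=\mathrm{TV}(P,\mathrm{Unif}[d])=\frac1d\sum_i(1-dP(i))_+.$$

A block of $b$ samples contains $i$ with probability $u=1-(1-P(i))^b$. Write $u=\sin^2(\vartheta/2)$. Where $P(i)\le1/d$, we have $u\le b/d$, $|\partial P(i)/\partial u|\le2/b$ and $|\partial u/\partial\vartheta|\le\sqrt{b/d}$. So $(1-dP(i))_+$ is an even, periodic, $2\sqrt{d/b}$-Lipschitz function of $\vartheta$.

By Jackson's theorem, a polynomial of degree $r$ in $u$ approximates it within $O(\sqrt{d/b}/r)\le\delta/16$. This polynomial has a symmetric unbiased estimator from the indicators of $r$ blocks. By Lemma C.1, the estimator is bounded by $2(2e)^r\le K^{1/4}$. Averaging it over $i$ and over clients estimates $\mathbb E_\mu\Phi$ within $\delta/8$ with probability at least $3/4$, once $K\ge C$. So $\Phi$ is auditable by Lemma 3.2, while $m(\Phi,2\delta)\ge cd/\log d$. ∎

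*Proof of Corollary 6.2.* The score is $1$-Lipschitz in TV, so Theorem 6.1 applies with $\eta=\delta$. Identify a shattered set with $[d]$. Draw a uniform label, then draw the feature from $Q$ if the label is $+1$ and uniformly otherwise. The score of this distribution is $(1-\mathrm{TV}(Q,\mathrm{Unif}[d]))/2$. Hence $m(\Phi,2\delta)\ge cd/\log d$. ∎

## Appendix F. Proofs of Remarks in Section 7

*Proof of Remark 7.1.* Each client reports the median $Y$ of $O(\log(2/\delta))$ independent local estimates. Then $|Y-\Phi(P)|\le\delta$ with probability at least $1-\delta$, so

$$\mu(\Phi\ge t+\delta)-\delta\le\mathbb P(Y\ge t)\le\mu(\Phi\ge t-\delta)+\delta.$$

The reports are i.i.d., and the DKW inequality gives (1). ∎

*Proof of Remark 7.2.* Let $\phi_t$ equal $0$ below $t-\delta$ and $1$ above $t+\delta$, and let it be linear in between. These functions are uniformly Lipschitz. So their Bernstein polynomials of some degree $k=k(\delta)$ approximate all of them within $\delta$ on $[0,1]$, with coefficients bounded in terms of $\delta$.

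For $i\le k$, the product of $g$ over $i$ disjoint batches is unbiased for $\Phi(P)^i$ and has second moment at most $K^k$. With $CK^k$ clients, Chebyshev's inequality gives all the moments $\mathbb E_\mu\Phi^i$, $i\le k$, to any prescribed constant accuracy with probability at least $1-\delta$. This yields $\mathbb E_\mu\phi_t(\Phi)$ within $2\delta$ simultaneously for all $t$, which implies (1).

Finally, suppose $\log K\ge\log^2n$. Replacing $K$ by a fixed positive power of itself, and $n$ by a fixed multiple, changes $nL\Gamma$ by only a constant factor. This gives the claimed tightness. ∎
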